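# A Sharp Sampling Threshold for Mann-Type Inertial Subgradient Extragradient Rules with Mappings in Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** At every iteration, the Mann-type inertial subgradient extragradient rules of Ceng and Yao project onto the feasible set, apply a quasi-nonexpansive mapping, and use the next of $N$ nonexpansive mappings in cyclic order. We take such *full* steps only at random times. The other steps make no projection and use the $N$ mappings in an arbitrary non-anticipating order. Let $t_n$ be the partial sums of the viscosity weights $\beta_n$, and suppose that each mapping receives a full step with conditional probability at least $q_n$. Under the hypotheses of Ceng and Yao, the iterates converge strongly almost surely if $q_n/(\beta_n\log t_n)\to\infty$, and we give a sharp bound on the asymptotic error at the critical scale. The main result is a matching lower bound for all random schedules whose law is fixed in advance. For $N\ge3$ mappings in $\ell^2$, constant Mann weights and $\beta_n\asymp n^{-b}$ with $0<b\le1$, almost sure convergence can be guaranteed if and only if the expected number of full steps is allowed to grow faster than $t_n\log t_n$. For $\beta_n=1/(n+1)$ the threshold is $\log n\,\log\log n$.

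**Keywords:** subgradient extragradient rule; variational inequality; common fixed point; random control; almost sure convergence; lower bound

**MSC:** 47H09; 47H10; 47J25; 60F15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$, and let $A:H\to H$. The variational inequality problem (VIP) asks for $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in C$. Its solution set is written $\mathrm{VI}(C,A)$, and $\mathrm{Fix}(S)$ is the fixed-point set of a mapping $S$.

Korpelevich's method [1] solves the VIP with two projections onto $C$ per iteration. Censor, Gibali and Reich [2] need only one, since their step from $w$ to $z$ is

$$
\begin{cases}
y=P_C(w-\lambda Aw),\\
C'=\{x\in H:\langle w-\lambda Aw-y,x-y\rangle\le0\},\\
z=P_{C'}(w-\lambda Ay).
\end{cases}\tag{1}
$$

Kraikaew and Saejung [3] obtained strong convergence by adding a Halpern anchor. Ceng and Yao [4] combined (1) with inertia, Mann averaging and a viscosity term of weight $\beta_n$. Their two rules converge strongly to a solution of a pseudomonotone VIP that is also fixed by a quasi-nonexpansive mapping $T$ and by nonexpansive mappings $T_1,\dots,T_N$. Each iteration performs (1), applies $T$, and uses the next $T_i$ in cyclic order.

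We ask how few of the iterations have to be prescribed in this way. At the remaining ones, (1) and $T$ are omitted and the index $i$ comes from outside, for instance from a heuristic or from the availability of data.

Strong convergence of related schemes is known for cyclic orders [5] and for orders with bounded gaps [6]. Random selection has been studied by Wang and Bertsekas [7] for variational inequalities, by Combettes and Pesquet [8] for fixed-point iterations, and by Madariaga [9] for a strongly convergent Haugazeau method. Random skipping of an expensive step appears in [10]. In these works the selection probabilities do not tend to zero. Halpern iterations with additive noise are treated in [11].

Put $t_n=\beta_1+\dots+\beta_{n-1}$. We prove two results.

- Under the hypotheses of [4], selection probabilities of larger order than $\beta_n\log t_n$ give almost sure strong convergence, for every non-anticipating order in the remaining steps (Theorem 1). At the critical scale we bound the asymptotic error, and Example 1 attains the bound.
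- Independent sampling leaves occasional long gaps, so one might expect evenly spaced or stratified schedules to save the factor $\log t_n$. Theorem 2 shows that no schedule whose law is fixed in advance can do so, when $H=\ell^2$, $N\ge3$, the Mann weights are constant and $\beta_n\asymp n^{-b}$ with $0<b\le1$.

The logarithm in the upper bound has the same origin as in the Erdős–Rényi law [12] and in exponential estimates for stochastic approximation [13]. The lower bound borrows two ideas from counterexamples to norm convergence: prescribing an orbit and then extending the mapping [14], and drifting slowly along a weakly null curve [15]; see also [16]. For products of mappings in unrestricted order, see [17,18].

Section 2 collects the tools. Section 3 gives the algorithms and the upper bound, and Section 4 proves optimality.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. A mapping $S:H\to H$ is

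(i) *quasi-nonexpansive* if $\mathrm{Fix}(S)\neq\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for $x\in H$, $p\in\mathrm{Fix}(S)$;

(ii) *firmly nonexpansive* if $\|Sx-Sy\|^2\le\langle Sx-Sy,x-y\rangle$ for all $x,y$;

(iii) *pseudomonotone* if $\langle Sx,y-x\rangle\ge0$ implies $\langle Sy,y-x\rangle\ge0$.

We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$. This holds for every nonexpansive $S$.

Fix $\mu\in(0,1)$. With $w,y,z,\lambda$ as in (1), put

$$
\lambda^+=\min\Big\{\lambda,\ \mu\frac{\|w-y\|^2+\|z-y\|^2}{2\langle Aw-Ay,z-y\rangle}\Big\}\tag{2}
$$

if the denominator is positive, and $\lambda^+=\lambda$ otherwise.

**Lemma 1** ([4], Lemmas 3, 8 and 9, in one-step form). *Let $A$ be pseudomonotone and $L$-Lipschitzian. Then:*

(i) $\mathrm{VI}(C,A)=\{p\in C:\langle Ax,x-p\rangle\ge0\ \ \forall x\in C\}$;

(ii) $\min\{\lambda,\mu/L\}\le\lambda^+\le\lambda$;

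(iii) $\|z-p\|^2\le\|w-p\|^2-(1-\mu\lambda/\lambda^+)(\|w-y\|^2+\|z-y\|^2)$ *for* $p\in\mathrm{VI}(C,A)$.

**Lemma 2** ([19], Chapters 20, 21 and 23). *Every monotone subset of $H\times H$ lies in the graph of a maximally monotone operator $B$. The resolvent $(I+B)^{-1}$ is firmly nonexpansive, is defined on all of $H$, and has fixed-point set $B^{-1}0$.*

**Lemma 3.** *Let $\beta_n\in(0,1)$ and $t_n\to\infty$, and let $q_n\ge0$ satisfy $\nu:=\liminf q_n/(\beta_n\log t_n)\in(0,\infty]$. Let $\{\mathcal F_n\}$ be a filtration, and let $E_n\in\mathcal F_n$ and $G_n\in\mathcal F_{n+1}$ satisfy $\mathbb P(G_n\mid\mathcal F_n)\ge q_n1_{E_n}$. Then, almost surely, for every integer $R\ge1$,*

$$
\sup_k\sum_{k\le t_n<k+R}1_{G_n}<\infty\quad\Longrightarrow\quad\limsup_{k\to\infty}\sum_{k\le t_n<k+R}\beta_n1_{E_n}\le\frac1\nu,
$$

*where $k$ runs over the positive integers.*

**Proof.** Call the two sums $X_k$ and $Y_k$. Given $s>1/\nu$, choose $\nu'<\nu$ and $\theta>0$ with $(1-e^{-\theta})\nu's>1$. We have

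$$
\mathbb E\big[\exp\big((1-e^{-\theta})q_n1_{E_n}-\theta1_{G_n}\big)\mid\mathcal F_n\big]\le1 .
$$

Hence the product of these exponentials over $k\le t_n<k+R$ has mean at most one. For large $k$, Markov's inequality gives

$$
\mathbb P(X_k\le M,\ Y_k\ge s)\le e^{\theta M}k^{-(1-e^{-\theta})\nu's}.\tag{3}
$$

This is summable in $k$. Apply the Borel–Cantelli lemma for all integers $R,M$ and all rational $s>1/\nu$. □

## 3. Iterative Algorithms and Convergence Criteria

The following assumptions are in force from now on.

- $T,T_1,\dots,T_N:H\to H$ are quasi-nonexpansive, and $I-T$ and all $I-T_i$ are demiclosed at zero.
- $A$ is $L$-Lipschitzian and pseudomonotone on $H$, and $\|Ax\|\le\liminf\|Ax_n\|$ whenever $C\ni x_n\rightharpoonup x$.
- $\Omega:=\mathrm{VI}(C,A)\cap\mathrm{Fix}(T)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i)\ne\emptyset$.
- $f$ is a $\delta$-contraction, $F$ is Lipschitzian and $\eta$-strongly monotone, and $\sigma:=\rho\eta-\delta>0$.
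- $\beta_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$, $0\le\tau_n=o(\beta_n)$, and $\gamma_n,\zeta_n\in[a,1-a]$ for some $a>0$.

These follow from the assumptions of [4], whose constant $\tau$ satisfies $\delta<\tau\le\rho\eta$. The set $\Omega$ is closed and convex, and $\rho F-f$ is Lipschitzian and $\sigma$-strongly monotone. So there is a unique $x^*\in\Omega$ such that

$$
\langle u,p-x^*\rangle\le0\quad\forall p\in\Omega,\qquad\text{where }u:=(f-\rho F)x^*.\tag{4}
$$

A *schedule* is a random sequence $\{\xi_n\}$ in $\{0,1,\dots,N\}$, with any joint law. An *order* is a sequence $\{j_n\}$ in $\{1,\dots,N\}$. The index $j_n$ and the inertial parameter $\alpha_n$ below may be arbitrary functions of $\xi_1,\dots,\xi_{n-1}$. We write $\mathcal F_n$ for the $\sigma$-field generated by $\xi_1,\dots,\xi_{n-1}$.

**Algorithm 1.** *Initialization:* Take $\lambda_1>0$, $\alpha>0$, $\mu\in(0,1)$ and $x_0,x_1\in H$.

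*Step 1.* Choose $\alpha_n\in[0,\alpha]$ with $\alpha_n\|x_n-x_{n-1}\|\le\tau_n$, and put $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

*Step 2 (full step).* If $\xi_n\ne0$, obtain $y_n,z_n,\lambda_{n+1}$ from $w_n,\lambda_n$ by (1) and (2). Put $\hat z_n=Tz_n$ and $i_n=\xi_n$.

*Step 3 (free step).* If $\xi_n=0$, put $\lambda_{n+1}=\lambda_n$, $\hat z_n=w_n$ and $i_n=j_n$.

*Step 4.* Put

$$
v_n=\zeta_nx_n+(1-\zeta_n)T_{i_n}w_n,\qquad x_{n+1}=\beta_nf(x_n)+\gamma_n\hat z_n+((1-\gamma_n)I-\beta_n\rho F)v_n .
$$

**Algorithm 2.** Proceed as in Algorithm 1, with $\hat z_n$ and $T_{i_n}w_n$ interchanged in Step 4.

**Remark 1.** If $\xi_n$ runs cyclically through $1,\dots,N$, these are the two algorithms of [4]. Each $x_n$ takes only finitely many values, so no question of measurability arises.

For the analysis, define $y_n,z_n$ by (1) at free steps as well. Put $\Gamma_n=\|x_n-x^*\|^2$ and

$$
r_{n,i}^2=\|w_n-y_n\|^2+\|z_n-y_n\|^2+\|Tz_n-x_n\|^2+\|T_iw_n-x_n\|^2,\qquad r_n=\max_ir_{n,i}.
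$$

These quantities are $\mathcal F_n$-measurable. Let $e_n=r_{n,\xi_n}$ at a full step, and $e_n=(\|w_n-x_n\|^2+\|T_{i_n}w_n-x_n\|^2)^{1/2}$ at a free step. The next two lemmas hold for both algorithms and for every realization of the schedule.

**Lemma 4.** *The sequence $\{x_n\}$ is bounded, and for some $c>0$,*

$$
\Gamma_{n+1}\le\Gamma_n+2\beta_n\big(\langle u,x_n-x^*\rangle-\sigma\Gamma_n\big)-ce_n^2+o(\beta_n).\tag{5}
$$

**Proof.** By Lemma 1(ii), $\lambda_n$ decreases to a positive limit. Hence $1-\mu\lambda_n/\lambda_{n+1}\ge(1-\mu)/2$ for large $n$. In both algorithms

$$
x_{n+1}=\bar x_n+\beta_n(f(x_n)-\rho Fv_n),
$$

where $\bar x_n$ is a convex combination of $x_n$, $\hat z_n$ and $T_{i_n}w_n$ with weights at least $a^2$. Also $\|\bar x_n-x_n\|\le e_n$ and $\|v_n-x_n\|\le e_n$. The identity for the squared norm of a convex combination and Lemma 1(iii) give, for some $c>0$ and all large $n$,

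$$
\|\bar x_n-x^*\|^2\le(\sqrt{\Gamma_n}+\tau_n)^2-2ce_n^2 .
$$

Since $f$ and $F$ are Lipschitzian, there is a constant $M$ such that

$$
\begin{aligned}
\Gamma_{n+1}\le{}&(\sqrt{\Gamma_n}+\tau_n)^2-2ce_n^2+2\beta_n\langle(f-\rho F)x_n,x_n-x^*\rangle\\
&+M\beta_ne_n(1+\sqrt{\Gamma_n}+e_n)+M\beta_n^2(1+\Gamma_n+e_n^2).
\end{aligned}
$$

The inner product is at most $\langle u,x_n-x^*\rangle-\sigma\Gamma_n$. Young's inequality now gives (5) with the error term $o(\beta_n)(1+\Gamma_n)$. In particular, $\Gamma_{n+1}\le(1-\sigma\beta_n)\Gamma_n+M'\beta_n$ for some $M'$ and all large $n$. So $\{\Gamma_n\}$ is bounded, and (5) follows. □

**Lemma 5.** *For each $\varepsilon>0$ there is an integer $m$ such that $\langle u,x_n-x^*\rangle\le\varepsilon$ whenever $n\ge m$ and $r_n<1/m$.*

**Proof.** Otherwise, along a subsequence, $r_n\to0$ and $x_n\rightharpoonup p$ with $\langle u,p-x^*\rangle\ge\varepsilon$. By (4), it suffices to show that $p\in\Omega$. The argument is the usual one; compare [4,20].

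Along the subsequence, $w_n,y_n,z_n\rightharpoonup p$. Hence $p\in C$, and by demiclosedness $p$ is fixed by $T$ and by all $T_i$. If $Ap=0$, we are done. Otherwise $\liminf\|Ay_n\|>0$. For $x\in C$, the projection inequality for $y_n$ and the relation $w_n-y_n\to0$ give $\langle Ay_n,x-y_n\rangle\ge-\varepsilon_n$ with $0\le\varepsilon_n\to0$. The points $x_n'=x+\varepsilon_nAy_n/\|Ay_n\|^2$ tend to $x$ and satisfy $\langle Ay_n,x_n'-y_n\rangle\ge0$. Thus $\langle Ax_n',x_n'-y_n\rangle\ge0$, and in the limit $\langle Ax,x-p\rangle\ge0$. Apply Lemma 1(i). □

**Theorem 1.** *Suppose that $\mathbb P(\xi_n=i\mid\mathcal F_n)\ge q_n$ for $i=1,\dots,N$, where the numbers $q_n$ satisfy*

$$
\nu:=\liminf_{n\to\infty}\frac{q_n}{\beta_n\log t_n}\in(0,\infty].
$$

*Then, for either algorithm and every order, almost surely*

$$
\limsup_{n\to\infty}\|x_n-x^*\|\le\frac{1-e^{-\sigma/\nu}}{\sigma}\,\|(f-\rho F)x^*\| .\tag{6}
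$$

*In particular, $x_n\to x^*$ almost surely if $\nu=\infty$.*

**Proof.** For each integer $m\ge1$, put

$$
E_n^m=\{r_n\ge1/m\},\qquad G_n^m=\{\xi_n\ne0,\ r_{n,\xi_n}\ge1/m\}.
$$

Then $\mathbb P(G_n^m\mid\mathcal F_n)\ge q_n1_{E_n^m}$. Summing (5) shows that $\sum_{k\le t_n<k+R}e_n^2$ is bounded in $k$. Since $e_n\ge1/m$ on $G_n^m$, the premise of the implication in Lemma 3 holds.

Let $U_m$ be the union of the intervals $[t_n,t_{n+1})$ for which $E_n^m$ occurs. Lemma 3, applied with $R+2$, shows that almost surely

$$
\limsup_{t\to\infty}\big|U_m\cap[t-R,t]\big|\le1/\nu\qquad\text{for all }m,R,\tag{7}
$$

where $|\cdot|$ is Lebesgue measure.

Fix such a realization and $\varepsilon>0$. Take $m$ from Lemma 5 for $\varepsilon^2$, and put $D_n=(\Gamma_n+\varepsilon^2)^{1/2}$. We have $D_{n+1}-D_n\le(\Gamma_{n+1}-\Gamma_n)/(2D_n)$ and $\Gamma_n/D_n\ge D_n-\varepsilon$. So (5) yields, for large $n$,

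$$
D_{n+1}\le(1-\sigma\beta_n)D_n+\beta_n\big(\|u\|1_{E_n^m}+(2+\sigma)\varepsilon\big).
$$

Iterating, and using $\beta_n\to0$ and $t_n\to\infty$, we obtain

$$
D_n\le\|u\|\int_{U_m\cap[0,t_n]}e^{-\sigma(t_n-t)}\,dt+\frac{(2+\sigma)\varepsilon}{\sigma}+o(1).\tag{8}
$$

The integrand increases with $t$. By (7), the integral is therefore at most

$$
\int_0^{1/\nu}e^{-\sigma s}\,ds+\frac{e^{-\sigma R}}{\sigma}+o(1).
$$

Let $n\to\infty$, then $R\to\infty$, and finally $\varepsilon\to0$. □

**Remark 2.** Suppose only that $q_n/\beta_n\to\infty$. The estimate leading to (3) then shows that the probability in (3) tends to zero for every $s>0$. Hence $|U_m\cap[t-R,t]|\to0$ in probability for all $m,R$, and (8) gives $x_n\to x^*$ in probability. The factor $\log t_n$ is thus needed only for almost sure convergence.

## 4. Optimality of the Convergence Criteria

We first show that the constant in (6) is exact.

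**Example 1.** Let $N\ge2$, $H=C=\mathbf R$, $A=0$, $T=F=I$, $f\equiv1$, $T_1=0$, and $T_i=I$ for $i\ge2$. Then $x^*=0$, $u=1$ and $\sigma=\rho$. Take $j_n\equiv2$ and $\alpha_n\equiv0$. Let the $\xi_n$ be independent with $\mathbb P(\xi_n=i)=q_n$ for $i\ge1$, where $q_n\to0$ and $q_n/(\beta_n\log t_n)\to\nu\in(0,\infty)$.

For large $n$, either algorithm reads $x_{n+1}=\theta_nx_n+\beta_n$ with $\theta_n\in[0,1]$, and $\theta_n=1-\sigma\beta_n$ unless $\xi_n=1$. Since $\sum\beta_n=\infty$, we have $x_n\ge0$ eventually.

Let $0<s<1/\nu$. The events that $\xi_n\ne1$ throughout $ks\le t_n<(k+1)s$ are independent and have probabilities $k^{-\nu s+o(1)}$. Almost surely infinitely many of them occur. At the end of such an interval, $x_n\ge(1-e^{-\sigma s})/\sigma-o(1)$. Hence equality holds in (6) almost surely.

This failure is caused by long gaps, which a correlated schedule can avoid. To defeat every schedule, we construct closed curves along which the error can be moved almost without loss. On one part of each curve the viscosity term increases the error. At another point of the curve all the mappings act almost as the identity, so full steps taken there have almost no effect.

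Fix a smooth even function $\psi\ge0$ that is supported in $[-\frac12,\frac12]$, is nonincreasing on $[0,\infty)$, and has norm one in $L^2(\mathbf R)$. Write

$$
\psi_s=\psi(\cdot-s),\qquad\Psi(s-s')=\langle\psi_s,\psi_{s'}\rangle .
$$

The function $\Psi$ is smooth, even and nonnegative, and it vanishes outside $(-1,1)$. It is nonincreasing on $[0,\infty)$, because $\psi$ is a mixture of indicators of symmetric intervals. Moreover $\Psi(0)=1$, $\Psi'(s)=O(|s|)$ and $\|\psi_s-\psi_{s'}\|=O(|s-s'|)$. Since $\Psi''(0)<0$, there is $c_0>0$ with $1-\Psi(s)\ge c_0s^2$ for $|s|\le1$.

The *type* of an integer $k\ge0$ is $0$ if $k\equiv0,1\pmod4$, and $1$ otherwise.

**Lemma 6.** *There is a bounded sequence $\{a_k\}_{k\ge0}$ in a separable Hilbert space such that:*

(i) *$\langle a_k,a_l\rangle\ge0$, and for each $k$ this product vanishes for all large $l$;*

(ii) *there are vectors $a_k^*$ with $\langle a_k^*,a_k\rangle=1$ and $\langle a_k^*,a_l\rangle=0$ for $l\ne k$;*

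(iii) *$\langle a_{k+1}-a_k,a_l\rangle\ge0$ if $k$ is odd, or $l\ge k$, or $k$ and $l$ have the same type. The inequality is strict for $l=k$.*

**Proof.** Divide the nonnegative integers into consecutive blocks, called levels and numbered $j=j_0,j_0+1,\dots$, where level $j$ has $2^{j^2}$ elements. Let $j(k)$ be the level of $k$. The implied constants below do not depend on $j_0\ge2$. Put

$$
h_j=2^{-j^2}/j,\qquad\Delta_j=2^{-j^2}/j^2,\qquad\varepsilon_j=(j2^{-j^2})^{1/2},\qquad s_0=0,\quad s_{k+1}=s_k+h_{j(k)} .
$$

Level $j$ advances $s_k$ by $1/j$, so $s_k\to\infty$. For $\theta\in\{0,1\}$, let $[k]_\theta$ be the least even integer $\ge k$ whose type is not $\theta$. Then $0\le s_{[k]_\theta}-s_k\le3h_{j(k)}$.

Take the orthogonal sum of a main copy of $L^2(\mathbf R)$, further copies indexed by the triples $(j,j',\theta)$ with $j_0\le j<j'$, and $\ell^2$. For $k$ of level $j$ and type $\theta$, let $\hat a_k$ have the following components, and no others:

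- $\psi_{s_k}$ in the main copy;
- $\varepsilon_{j'}\psi_{s_k}$ in the copy $(j,j',\theta)$, for each $j'>j$;
- $\varepsilon_j^{-1}(\psi_{s_{[k]_{\theta'}}}-\psi_{s_k})$ in the copy $(j',j,\theta')$, for each $j'<j$ and $\theta'\in\{0,1\}$;
- $h_j$ times the $k$th unit vector in $\ell^2$.

The components outside the main copy have total squared norm

$$
\sum_{j'>j}\varepsilon_{j'}^2+O(j\varepsilon_j^{-2}h_j^2)+h_j^2=O(\Delta_j).
$$

Vectors of different levels share only the main copy and one other. Consequently $G(k,l):=\langle\hat a_k,\hat a_l\rangle$ satisfies

$$
G(k,l)=\begin{cases}\Psi(s_l-s_k)+O(\Delta_j),&j(k)=j(l)=j,\\[2pt] \Psi(s_{[l]_\theta}-s_k),&j(k)<j(l),\ k\text{ of type }\theta.\end{cases}\tag{9}
$$

Let $j=j(k)$. We compare $G(k,l)$ with $G(k+1,l)$.

*Case 1: $|j(l)-j|\le1$.* Here $|s_l-s_k|\le3/j$. Up to sign, the arguments of $\Psi$ in (9) differ from $s_l-s_k$ by $O(h_j)$, and $\Psi'=O(1/j)$ in this range. So both numbers equal $\Psi(s_l-s_k)+O(\Delta_j)$. Fix $j_0$ so large that both are at least $1/2$. Then $G(k,l)<(1+M\Delta_j)G(k+1,l)$ for a constant $M$.

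*Case 2: $j(l)\ge j+2$.* Since $3h_{j+2}\le h_j$, for any types $\theta,\theta'$ we have $0\le s_{[l]_{\theta'}}-s_{k+1}\le s_{[l]_\theta}-s_k$. Hence $G(k,l)\le G(k+1,l)$.

*Case 3: $j(l)\le j-2$.* Let $\theta$ be the type of $l$. If $k$ is odd or has type $\theta$, then $[k]_\theta=[k+1]_\theta$, and so $G(k,l)=G(k+1,l)$.

Now set $a_k=\hat a_k\prod_{l<k}(1+M\Delta_{j(l)})$. The products are bounded because $\sum_l\Delta_{j(l)}=\sum_jj^{-2}<\infty$. The three cases give (iii). Formula (9) and Case 1 give (i), and the $\ell^2$ components give (ii). □

**Lemma 7.** *There are $u\in\ell^2\setminus\{0\}$ and $R>0$ with the following property. For each $J\ge1$ there exist*

- *an even integer $E_J$ and a continuous $2E_J$-periodic curve $p_J:\mathbf R\to\ell^2$, smooth on each $[k,k+1]$, with $\|p_J\|\equiv R$;*
- *sets $\mathcal I_{J,k}\subset\{1,2,3\}$ with one or two elements, and smooth maps $V_{J,k}^i:[k,k+1]\to\ell^2$ for $i\in\mathcal I_{J,k}$, with the same periodicity,*

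*such that:*

(i) *on $[k,k+1]$, $\dot p_J=\sum_{i\in\mathcal I_{J,k}}V^i_{J,k}$ and $\langle V_{J,k}^i,p_J\rangle=0$;*

(ii) *for any positive numbers $\kappa_J$ and each $i\in\{1,2,3\}$, the set*

$$
\mathcal B_i=\{(0,0)\}\cup\big\{(p_J(s),-\kappa_JV^i_{J,k}(s)):\ J\ge1,\ k\in\mathbf Z,\ i\in\mathcal I_{J,k},\ s\in[k,k+1]\big\}
$$

*is monotone;*

(iii) *$\langle u,p_J\rangle\ge0$ everywhere, and $\langle u,p_J\rangle\ge\|u\|^2/2$ on $[3E_J/2,2E_J]$;*

(iv) *$p_J(0)\rightharpoonup u$ and $p_J(E_J)\rightharpoonup0$ as $J\to\infty$;*

(v) *$\mathcal I_{J,E_J-1}=\{1,3\}$, $\mathcal I_{J,E_J}=\{2\}$ and $V^3_{J,E_J-1}(E_J)=0$.*

**Proof.** *Step 1: labelled polygons.* Take $\{a_k\}$ from Lemma 6 and put $u=a_0$. Choose positive multiples of four $L_1<L_2<\cdots$ such that $a_0,a_{L_1},a_{L_2},\dots$ are pairwise orthogonal. Enlarge the space by new orthonormal vectors $g_J,g_J'$. Fix $\Lambda>1+4\sup_k\|a_k\|^2$, and put

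$$
b_J=2a_{L_J}+g_J,\qquad b_J'=\Lambda g_J+g_J' .
$$

Call all the points $a_k,b_J,b_J'$ *vertices*. They form a bounded set, their inner products are nonnegative, and each is orthogonal to all but finitely many others. They have a biorthogonal system $\{y^*\}$: take $(b_J')^*=g_J'$ and $b_J^*=g_J-\Lambda g_J'$, and replace $a_{L_J}^*$ by $a_{L_J}^*-2b_J^*$.

Give $a_k$ the labels $\{1,2\}$ if $k$ has type $0$, and $\{2,3\}$ if it has type $1$. Give $b_J$ the labels $\{1,3\}$, and $b_J'$ all three labels.

The $J$th polygon is $a_0,a_1,\dots,a_{L_J},b_J,b_J'$. It has $E_J=L_J+2$ edges, numbered from $0$. Each edge receives a set of labels, one of which is its *leader*:

| Edge $k$ | $\mathcal I_{J,k}$ | Leader |
|---|---|---|
| $k=0$ or $k=L_J$ | $\{1\}$ | 1 |
| $0<k<L_J$, $k$ odd | $\{2\}$ | 2 |
| $0<k<L_J$, $k\equiv0\pmod 4$ | $\{1,2\}$ | 2 |
| $0<k<L_J$, $k\equiv2\pmod 4$ | $\{2,3\}$ | 2 |
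| $k=L_J+1$ | $\{1,3\}$ | 1 |

Both endpoints of an edge carry all of its labels. A label shared by two adjacent edges is the leader of both.

Let $d$ be the vector of an edge. We claim that $\langle d,y\rangle\ge0$ for every vertex $y$, of any polygon, that carries all the labels of this edge.

- For $k<L_J$ this follows from Lemma 6(iii), since $\langle d,b_{J'}\rangle=2\langle d,a_{L_{J'}}\rangle$ and $\langle d,b'_{J'}\rangle=0$.
- For $k=L_J$ it holds because $d=a_{L_J}+g_J$.
- For the last edge, the relevant vertices are $b_{J'}$ and $b_{J'}'$. They are orthogonal to $d$ if $J'\neq J$, while $\langle d,b_J'\rangle>\langle d,b_J\rangle=\Lambda-1-4\|a_{L_J}\|^2>0$.

In each case the inequality is strict at the initial endpoint of the edge, and hence at both endpoints.

If the edge has the single label $i$, put $d^i=d$. If it has labels $i$ and $i'$, put

$$
d^i=\tfrac12(d+\chi),\qquad d^{i'}=\tfrac12(d-\chi),\qquad\chi=\sum_y\big(1_{\{y\text{ carries }i\}}-1_{\{y\text{ carries }i'\}}\big)|\langle d,y\rangle|\,y^* .
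$$

The sum is finite. In all cases $d=\sum_id^i$, and

$$
\langle d^i,y\rangle\ge0\quad\text{for every vertex }y\text{ carrying }i,\tag{10}
$$

with strict inequality at the endpoints of the edge.

*Step 2: the curves.* Let $R$ be twice the supremum of the norms of the vertices. Fix $J$ and suppress it from the notation. Traverse the polygon by $Y:[0,E]\to H$, where $\dot Y=\varphi d$ on the unit interval belonging to the edge $d$, and $\varphi(s)=\frac\pi2|\sin\pi s|$. Put $h=(R^2-\|Y\|^2)^{1/2}$.

In a new orthogonal copy of $L^2(\mathbf R)$, reserved for this $J$, let $e(s)=\psi_{s/\varepsilon}$. The number $\varepsilon\in(0,\frac12]$ depends on $J$ and is chosen in Step 3. On the edges define

$$
p=Y+he,\qquad\vartheta^i=\frac{\langle d^i,Y\rangle}h,\qquad V^i=\varphi\,(d^i-\vartheta^ie)+1_{\{i\text{ is the leader}\}}\,h\dot e .
$$

The vectors $p(E)=b_J'+h(E)e(E)$ and $p(0)=u+h(0)e(0)$ are orthogonal. Close the curve by the arc

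$$
p(s)=\cos\frac{\pi(s-E)}{2E}\,p(E)+\sin\frac{\pi(s-E)}{2E}\,p(0),\qquad E\le s\le2E,
$$

with the single label $2$ and $V^2=\dot p$. The whole space is separable, and we identify it with $\ell^2$.

Property (i) follows from $\langle e,\dot e\rangle=0$ and $\dot h=-\varphi\sum_i\vartheta^i$. Properties (iii)–(v) can be read off from the definitions.

*Step 3: monotonicity.* Take two pairs $(p,V)$ and $(\tilde p,\tilde V)$ with the same label $i$, at parameters $s,\tilde s$ of the curves $J,\tilde J$. By (i), we must prove

$$
\kappa_J\langle V,\tilde p\rangle+\kappa_{\tilde J}\langle\tilde V,p\rangle\ge0.\tag{11}
$$

Comparison with $(0,0)$ gives equality.

Suppose first that both points lie over edges. If $J\ne\tilde J$ or $|s-\tilde s|\ge\varepsilon$, then $\langle V,\tilde p\rangle=\varphi\langle d^i,\tilde Y\rangle\ge0$ by (10), and the same holds for the other term.

Now let $J=\tilde J$ and $|s-\tilde s|<\varepsilon$. The edges are equal or adjacent, so $i$ leads both or neither. As $\Psi'$ is odd, the terms containing $\dot e$ cancel. Put $X=(Y,h)$ and $Z=\varphi\,(d^i,-\vartheta^i)$, so that $\langle Z,X\rangle=0$. Then

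$$
\langle V,\tilde p\rangle+\langle\tilde V,p\rangle=-\langle Z-\tilde Z,X-\tilde X\rangle+\Big(1-\Psi\Big(\frac{s-\tilde s}\varepsilon\Big)\Big)\big(\varphi\vartheta^i\tilde h+\tilde\varphi\tilde\vartheta^ih\big).\tag{12}
$$

We use three estimates, whose constants may depend on $J$ but not on $\varepsilon$.

- $Z$ is smooth on each edge and vanishes at the integers, so $\|Z-\tilde Z\|=O(|s-\tilde s|)$.
- We have $\|\dot X\|=O(\varphi)$. On an interval of length at most $\frac12$, the function $\varphi$ is at most $\sqrt2$ times the sum of its endpoint values. So $\|X-\tilde X\|=O(|s-\tilde s|(\varphi+\tilde\varphi))$.
- $h$ and $\vartheta^i$ are bounded away from zero, the latter by the strictness in (10).

Hence (12) is at least $(\varphi+\tilde\varphi)(s-\tilde s)^2(c\varepsilon^{-2}-M)$ for some $c,M>0$. We fix $\varepsilon$ so small that this is nonnegative.

Finally, suppose that $p$ lies on a closing arc, so that $i=2$. If $\tilde p$ lies on the same arc, the two terms of (11) cancel. Otherwise $\tilde p$ lies on another closing arc or has $1\le\tilde s\le L_{\tilde J}$. In both cases $\langle p_J(E_J),\tilde p\rangle=0$ and $\langle p_J(0),\tilde p\rangle=\langle u,\tilde p\rangle\ge0$. Therefore $\langle V,\tilde p\rangle\ge0$. The inequality $\langle\tilde V,p\rangle\ge0$ follows by symmetry in the first case. In the second it follows from (10), because $a_0$ and $b_J'$ carry the label $2$. □

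Let $Q_n=\#\{l<n:\xi_l\neq0\}$ be the number of full steps before time $n$. The notation $\beta_n\asymp n^{-b}$ means that $n^b\beta_n$ stays between two positive constants.

**Theorem 2.** *Let $N\ge3$, $\gamma_n\equiv\gamma$, $\zeta_n\equiv\zeta$ and $\beta_n\asymp n^{-b}$ with $0<b\le1$. Fix either algorithm. Let $\{\xi_n\}$ be any schedule with*

$$
\liminf_{n\to\infty}\frac{\mathbb EQ_n}{t_n\log t_n}<\infty .\tag{13}
$$

*Then there are firmly nonexpansive mappings $T_1,\dots,T_N$ on $H=\ell^2$ with a common fixed point, a vector $u$ and a deterministic order $\{j_n\}$ such that the following holds for $C=H$, $A=0$, $T=F=I$, $\rho=1$ and $f\equiv u$. Almost surely, for all starting points and all admissible inertial parameters, $\{x_n\}$ fails to converge to $x^*$, even weakly.*

**Proof.** *Step 1: the mappings.* Take $u$ and the curves from Lemma 7. Let $M_J\ge E_J$ bound $\|V^i_{J,k}\|$ and $\|\ddot p_J\|$ on every $[k,k+1]$. By (13), we can choose integers $m_J$ with

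$$
m_J^{2/3}>m_{J-1},\qquad\log m_J\ge M_J,\qquad\sup_J\frac{\mathbb EQ_{m_J}}{t_{m_J}\log t_{m_J}}<\infty .
$$

*Stage* $J$ consists of the steps $m_J^{2/3}\le n<m_J$. Put $P_J=\lceil m_J^{7b/12}\rceil$. On stage $J$, the weights $\beta_n$ lie between constant multiples of $m_J^{-b}$ and $m_J^{-2b/3}$. So, uniformly on stage $J$ as $J\to\infty$,

$$
\frac{M_J^2}{P_J^2}=o(\beta_n),\qquad M_JP_J\beta_n\log m_J\to0,\qquad\frac{M_J\log m_J}{P_J}\to0.\tag{14}
$$

Let $\omega=(1-\gamma)(1-\zeta)$ for Algorithm 1 and $\omega=\gamma$ for Algorithm 2. Take $\kappa_J=1/(\omega P_J)$. By Lemma 2, extend $\mathcal B_i$ to a maximally monotone operator $B_i$ for $i=1,2,3$. Put $B_i=0$ for $i>3$, and let $T_i=(I+B_i)^{-1}$. Then $0\in\Omega$.

If $q\in\Omega$, monotonicity gives $\langle V^i_{J,k},q\rangle\ge0$. The periodic function $\langle p_J(\cdot),q\rangle$ is therefore nondecreasing, and hence constant. Lemma 7(iv) gives $\langle u,q\rangle=0$. Thus $x^*=P_\Omega u=0$.

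*Step 2: the order.* In stage $J$ we use two words of equal length.

- A *tour* lists the elements of $\mathcal I_{J,\lfloor s\rfloor}$ successively for $s=E_J,\ E_J+1/P_J,\ \dots,\ 3E_J-1/P_J$. Its length is at most $4E_JP_J$.
- A *rest* consists only of the letter $3$.

Cut the stage into consecutive *slots* of this length. Group consecutive slots into *windows*, closing a window as soon as the sum of its $\beta_n$ reaches $1$. Ignore the incomplete remainder. For large $J$ the following facts hold.

(a) By (14), each slot has $\beta$-sum $o(1/\log m_J)$. So each window has $\beta$-sum in $[1,2]$, and its number of slots is of larger order than $\log m_J$.

(b) The number $W_J$ of windows satisfies $W_J\asymp t_{m_J}$ and $W_J\le m_J$.

(c) Within a window, the $\beta_n$ differ by at most a fixed factor $D$. Indeed, $\inf_nn\beta_n>0$, so the endpoints of a window have bounded ratio.

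We first draw the order at random, independently of the schedule. Independently for each window, draw $\theta$ uniformly from $(0,1)$. Then fill its slots independently, with a tour with probability $\theta$ and with a rest otherwise. Outside the windows use the cyclic order.

Call a window of stage $J$ *$(K,\pi_0)$-good* if it contains at most $K\log m_J$ full steps, none of them lies in a tour, and at least a proportion $\pi_0$ of its slots are tours.

By Fatou's lemma, almost every realization of the schedule satisfies

$$
\liminf_{J\to\infty}\frac{Q_{m_J}}{t_{m_J}\log t_{m_J}}<\infty .
$$

Fix such a realization. By (b), there is an integer $K$ such that, for infinitely many $J$, at least half of the windows contain at most $K\log W_J$ full steps. Choose a rational $\pi_0\in(0,\frac14)$ with $(1-4\pi_0)^K\ge e^{-1/2}$, and consider one of these windows.

With probability $\pi_0$ we have $\theta\in[3\pi_0,4\pi_0]$. Given such a $\theta$, all slots containing full steps are rests with probability at least

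$$
(1-4\pi_0)^{K\log W_J}\ge W_J^{-1/2}.
$$

By (a), the other slots form a proportion $1-o(1)$ of the window, and their number tends to infinity. They are filled independently. By Chebyshev's inequality, for large $J$ they supply the required proportion of tours with probability at least $\frac12$.

So the window is good with probability at least $\frac12\pi_0W_J^{-1/2}$. Since each of infinitely many stages has at least $W_J/2$ such windows, these probabilities have infinite sum. The windows are filled independently, so almost surely infinitely many are good.

By Fubini's theorem, we can now fix a deterministic order with this property: for almost every realization of the schedule, there are $K$ and $\pi_0>0$ for which infinitely many windows are $(K,\pi_0)$-good.

*Step 3: failure of convergence.* Fix such a realization, and suppose that $x_n\rightharpoonup0$. Then (5) gives $\Gamma_{n+1}\le(1-2\sigma\beta_n)\Gamma_n+o(\beta_n)$, so $x_n\to0$.

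For the present data, $\hat z_n=w_n$ at every step. Also $w_n-x_n=o(\beta_n)$ and $v_n\to0$. Hence

$$
x_{n+1}=x_n+\omega d_n+\beta_nu+o(\beta_n),\qquad d_n:=T_{i_n}x_n-x_n\to0.\tag{15}
$$

Suppose that $-\kappa_JV\in B_{i_n}p$, where $\|p\|=R$ and $\langle V,p\rangle=0$. Since $-d_n\in B_{i_n}(x_n+d_n)$, monotonicity gives

$$
\langle d_n,x_n-p\rangle\le-\|d_n\|^2+\kappa_J\langle V,x_n+d_n\rangle .
$$

Together with (15) and $2\omega-\omega^2\ge\omega$, this yields

$$
\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\omega\|d_n\|^2+\frac2{P_J}\langle V,x_n+d_n\rangle-2\beta_n\langle u,p\rangle+o(\beta_n),\tag{16}
$$

where the error term is uniform in $p$. We apply (16) throughout a good window.

*During a rest*, take $p=p_J(E_J)$. By Lemma 7(v), we can take $V=0$ at a free step. At a full step, whatever its index, we can take some $V$ with $\|V\|\le M_J$. So $\|x_n-p_J(E_J)\|^2$ increases by at most $o(\beta_n)$ at a free step, and by at most $o(\beta_n)+O(M_J/P_J)$ at a full step.

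*During a tour*, all steps are free. Let $n\le l<n'$ be the one or two steps belonging to the parameter $s$, and write $V^i=V^i_{J,\lfloor s\rfloor}(s)$. Sum (16) over these steps with $p=p_J(s)$. Then add the relation

$$
\|x_{n'}-p_J(s+1/P_J)\|^2-\|x_{n'}-p_J(s)\|^2=-\frac2{P_J}\sum_i\langle V^i,x_{n'}\rangle+O(M_JP_J^{-2}),
$$

which follows from Lemma 7(i) and $\|p_J\|\equiv R$. By (15) and Young's inequality, the terms containing the $V^i$ combine to

$$
\frac2{P_J}\sum_l\langle V^{i_l},x_l+d_l-x_{n'}\rangle\le O\Big(\frac{M_J}{P_J}\Big)\sum_l(\|d_l\|+\beta_l)\le\sum_l(\omega\|d_l\|^2+\beta_l^2)+O\Big(\frac{M_J^2}{P_J^2}\Big).
$$

In view of (14), we obtain

$$
\|x_{n'}-p_J(s+1/P_J)\|^2\le\|x_n-p_J(s)\|^2-\sum_l\beta_l\big(2\langle u,p_J(s)\rangle-o(1)\big).
$$

Every slot begins and ends with the comparison point $p_J(E_J)$, so these estimates telescope. By Lemma 7(iii), $\langle u,p_J(s)\rangle$ is always nonnegative, and $2\langle u,p_J(s)\rangle\ge\|u\|^2$ for at least one eighth of the steps of each tour. For a good window $n_1\le n<n_2$, facts (a) and (c) therefore give

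$$
\|x_{n_2}-p_J(E_J)\|^2-\|x_{n_1}-p_J(E_J)\|^2\le-\frac{\pi_0\|u\|^2}{8D}+O\Big(\frac{KM_J\log m_J}{P_J}\Big)+o(1).
$$

Along the infinitely many good windows, the left side tends to zero because $x_n\to0$. By (14), the right side tends to a negative number. This is a contradiction. □

**Corollary 1.** *Let $H=\ell^2$, $N\ge3$, $\gamma_n\equiv\gamma$, $\zeta_n\equiv\zeta$ and $\beta_n\asymp n^{-b}$ with $0<b\le1$. For either algorithm and any positive sequence $\{K_n\}$, the following are equivalent:*

(i) *some schedule with $\mathbb EQ_n\le K_n$ for all large $n$ gives $x_n\to x^*$ almost surely, for every order and all data satisfying the assumptions of Section 3;*

(ii) *$K_n/(t_n\log t_n)\to\infty$.*

*When* (ii) *holds, the $\xi_n$ can be taken independent.*

**Proof.** Theorem 2 shows that (i) implies (ii). Conversely, assume (ii), and for large $n$ put

$$
\theta_n=\frac1N\inf_{l\ge n}\min\Big\{\frac{K_l}{t_l\log t_l},\frac1{\beta_l\log t_l}\Big\},\qquad q_n=\theta_n\beta_n\log t_n .
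$$

Put $q_n=0$ for the remaining $n$. Then $\theta_n$ is nondecreasing and tends to infinity, and $Nq_n\le1$. Take independent $\xi_n$ with $\mathbb P(\xi_n=i)=q_n$ for $i=1,\dots,N$. For large $n$ we have $\mathbb EQ_n\le N\theta_nt_n\log t_n\le K_n$, and Theorem 1 applies with $\nu=\infty$. □

We close by comparing these results with [4], for the parameters $\beta_n=1/(n+1)$ and $\gamma_n=\zeta_n=\frac13$ used in its examples.

(i) The rules of [4] project onto $C$ and prescribe the index at each of the first $n$ iterations. For almost sure convergence, it is enough to do so at randomly placed iterations whose expected number has any order larger than $\log n\,\log\log n$. The other iterations may follow any non-anticipating order.

(ii) For $N\ge3$ in $\ell^2$, an expected number $O(\log n\,\log\log n)$ is not enough, whatever the joint law of the schedule, even for firmly nonexpansive mappings and a trivial VIP. This lower bound concerns schedules whose law is fixed before the problem and the order are chosen. It does not cover schedules that observe the iterates or the order.

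## References

1. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metod.* **1976**, *12*, 747–756.
2. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
3. Kraikaew, R.; Saejung, S. Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces. *J. Optim. Theory Appl.* **2014**, *163*, 399–412.
4. Ceng, L.-C.; Yao, J.-C. Mann-type inertial subgradient extragradient rules for variational inequalities and common fixed points of nonexpansive and quasi-nonexpansive mappings. *Axioms* **2021**, *10*, 67.
5. Bauschke, H.H. The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space. *J. Math. Anal. Appl.* **1996**, *202*, 150–159.
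6. Gibali, A.; Reich, S.; Zalas, R. Outer approximation methods for solving variational inequalities in Hilbert space. *Optimization* **2017**, *66*, 417–437.
7. Wang, M.; Bertsekas, D.P. Incremental constraint projection methods for variational inequalities. *Math. Program.* **2015**, *150*, 321–363.
8. Combettes, P.L.; Pesquet, J.-C. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.* **2015**, *25*, 1221–1248.
9. Madariaga, J.I. An abstract stochastic Haugazeau method for best approximation. arXiv:2603.00891, **2026**.
10. Mishchenko, K.; Malinovsky, G.; Stich, S.; Richtárik, P. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! In *Proceedings of the 39th International Conference on Machine Learning*, **2022**.
11. Pischke, N.; Powell, T. Asymptotic regularity of a generalised stochastic Halpern scheme. arXiv:2411.04845, **2024**.
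12. Erdős, P.; Rényi, A. On a new law of large numbers. *J. Anal. Math.* **1970**, *23*, 103–111.
13. Benaïm, M. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*; Springer: Berlin, Germany, 1999; pp. 1–68.
14. Genel, A.; Lindenstrauss, J. An example concerning fixed points. *Israel J. Math.* **1975**, *22*, 81–86.
15. Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **2004**, *57*, 35–61.
16. Bauschke, H.H.; Tung, T.T. Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491, **2026**.
17. Amemiya, I.; Ando, T. Convergence of random products of contractions in Hilbert space. *Acta Sci. Math. (Szeged)* **1965**, *26*, 239–244.
18. Kopecká, E.; Paszkiewicz, A. Strange products of projections. *Israel J. Math.* **2017**, *219*, 271–286.
19. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
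20. Vuong, P.T. On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. *J. Optim. Theory Appl.* **2018**, *176*, 399–409.
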